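# SHARP THRESHOLDS FOR THE SURVIVAL RATE OF INDEPENDENTLY TRAINED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much data do two language models need before the rate at which they disagree becomes predictable? A recent theorem computes this survival rate for a Poisson surrogate of the uniform Markov chain on $V$ tokens, given $n\gg V^{3/2}\sqrt{\log V}$ transitions. Here, we analyse the actual maximum-likelihood chains. We show that the predicted rate is correct if and only if $\liminf n/V^{3/2}\ge1$, and we find the limit law below this threshold. We then treat teachers with bounded pointwise mutual information, which may have full rank, be non-reversible and have very uneven token frequencies. We obtain necessary and sufficient sample sizes for light-tailed frequencies and for Zipf laws of every exponent other than $1/3$. The proofs rest on a new comparison between the spectral radius of a sparse random matrix and that of its mean, which requires neither low rank nor a spectral gap.

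## 1 INTRODUCTION

For how long do two autoregressive models trained on independent data produce the same text? Anonymous (2026) proposed to measure this with the survival probability $S(t)$, the chance that the models agree on $t$ successive tokens under maximal coupling. Their main theorem (Theorem 4.1) predicts the decay rate of $S(t)$ for Markov chains fitted to $n$ transitions of a uniform teacher on $V$ tokens.

That theorem leaves three questions open. First, it concerns a surrogate with independent Poisson counts and deterministic normalisation, whose agreement with the trained chains was checked numerically. Second, it needs $n\gg V^{3/2}\sqrt{\log V}$, while failure was shown only for $n\ll V^{3/2}$. Third, all tokens are equally frequent. The extension to other teachers in their Theorem D.1 is again about the surrogate, and asks every row to concentrate.

Our main results are as follows:

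- **The exact threshold for the trained chains.** The predicted rate holds precisely when $\liminf n/V^{3/2}\ge1$. We give an error bound above the threshold and the limit law below it, see section 2;
- **A criterion for general teachers**, with no restriction on the rank or the size of the vocabulary, see section 3.1;
- **Sharp thresholds for spiked and Zipf teachers**, and a closed-form power law for the survival rate, see section 3.2.

### Further related work

**Sparse directed graphs** The spectral radius of a directed Erdős–Rényi graph of fixed mean degree $d>1$ tends to $d$ (Bordenave et al., 2023; Coste, 2021), and Coste (2021) also describes $d<1$. These results essentially settle the homogeneous *surrogate* when $n^2/V^3$ tends to a constant other than one. Closest to our work, Coste & Stephan (2021) locate the outliers of weighted inhomogeneous graphs with independent edges. Their threshold already involves the largest edge weight, as ours does. They assume comparable upper bounds on all edge probabilities and a low-rank mean with delocalised eigenvectors, and note that subpolynomial losses and low effective rank are admissible. Hazra & Passuello (2026) obtain fluctuations at diverging degree, and list power-law weights and growing rank as open directions. Our teachers have both features. For Zipf laws the expected degrees vary by powers of $V$, and many tend to zero.

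**Reverse characteristic polynomials** We control the noise by the method of Bordenave et al. (2022), which was inspired by Basak & Zeitouni (2020). It was extended to sparse matrices by Coste (2021), to finite-rank perturbations by Han (2024), and to variance profiles, through permanents, by Hachem & Louvaris (2025). Our additions are a second-moment bound for perturbations of any rank (lemma B.2) and its use in lemma B.4.

## 2 THE SURVIVAL RATE OF THE TRAINED CHAINS

**Setting** Throughout, $n\to\infty$, and the vocabulary $[V]$ and the teacher $P$ may depend on $n$. The stationary law $\pi$ is positive, and we assume that for a fixed $B>1$,
$$B^{-1}\pi_j\le P_{ij}\le B\pi_j\qquad\text{for all }i,j.\tag{1}$$
This includes the spiked chain $P_{ij}=\pi_j(1-\beta u_iu_j)$ of Anonymous (2026), where $u_i=\pm1$ and $\sum_i\pi_iu_i=0$, for every $\pi$ and every fixed $\beta\in[0,1)$.

We draw two independent trajectories of $n$ transitions, from arbitrary initial tokens. Let $\hat P^{(b)}_{ij}$ be the fraction of departures from $i$ that go to $j$ in trajectory $b$, with a zero row if there are none. For a positive initial law $\nu_0$,
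$$S(t)=\nu_0^\top\hat K^t\mathbf 1,\qquad \hat K_{ij}=\min\{\hat P^{(1)}_{ij},\hat P^{(2)}_{ij}\},\qquad \lim_{t\to\infty}\frac1t\log S(t)=\log\rho(\hat K),$$
where $\rho$ is the spectral radius (Anonymous, 2026, sections D.1 and D.4).

**The prediction** Let $I_0,I_1$ be the modified Bessel functions, and put
$$h(\lambda)=1-e^{-2\lambda}[I_0(2\lambda)+I_1(2\lambda)],\qquad m_i=n\pi_i,\qquad A_{ij}=P_{ij}\,h(m_iP_{ij}),\qquad \rho_A=\rho(A).$$
The matrix $A$ is the mean of the Poisson surrogate. We say that *the prediction is exact* if $\rho(\hat K)/\rho_A\to1$ in probability, that is, if
$$\Big[\lim_{t\to\infty}\frac1t\log S(t)\Big]-\log\rho_A\xrightarrow{\ \mathbb P\ }0.\tag{2}$$

**Case study: the homogeneous teacher** Write $\lambda=n/V^2$ and $d=n^2/V^3$.

**Theorem 2.1** (Homogeneous teacher)**.** *Let $P_{ij}=1/V$ and $V\to\infty$, so that $\rho_A=h(\lambda)$.*

*(i) The prediction is exact if and only if $\liminf d\ge1$.*

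*(ii) If $\liminf d>1$, the difference in eq. (2) is $O_{\mathbb P}\big(\sqrt{V\log n/n}+n^{-1/3}\log n\big)$.*

*(iii) If $d\to d_0\in[0,1)$, then $(n/V)\rho(\hat K)$ converges in law to a Bernoulli variable of mean $d_0$.*

The proof is in section D.3. Below the threshold, the rescaled prediction $(n/V)h(\lambda)\to d_0$ still gives the mean of the limit law, but the limit only takes the values $0$ and $1$. For $n=O(V^2)$, the error in (ii) is $\sqrt{V\log V/n}$. This is $\sqrt\lambda$ times the bound obtained for the surrogate by Anonymous (2026, eq. (D.41)).

## 3 BEYOND THE HOMOGENEOUS TEACHER

### 3.1 A general criterion

A transition out of $i$ that is seen once in each data set has weight close to $1/m_i$ in $\hat K$. If $m_i\rho_A<1$, a single such self-transition already beats the prediction. The next theorem shows that the prediction is exact when these tokens are negligible. Set
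$$\Lambda=(\log n)^{5/4},\qquad W=\sum_im_i\min\{m_i,\pi_{\max}^{-1}\}^2.$$

**Theorem 3.1** (General teachers)**.** *Assume eq. (1).*

*(i) The prediction is exact if $n\rho_A^2\to\infty$ and, for every $\varepsilon>0$,*
$$\sum_{i:\,m_i\rho_A<1-\varepsilon}m_i^3\;+\;\Lambda\sum_{i:\,m_i<\Lambda}m_i^2=o(W).\tag{3}$$

*(ii) Conversely, if the prediction is exact, then $n\rho_A^2\to\infty$ and, for every $\varepsilon>0$ and $p\in[0,1]$,*
$$\sum_{i:\,m_i\rho_A<1-\varepsilon}m_i^4=o(n^2),\qquad\liminf\frac{\sum_im_i^{4-p}}{n^2\rho_A^p}>0.\tag{4}$$

We prove this in section C. Condition (3) allows most of the vocabulary to be absent from the training data.

### 3.2 Sharp thresholds

The two parts of theorem 3.1 match for the following families.

**Theorem 3.2** (Thresholds)**.** *Assume eq. (1) and $V\to\infty$.*

*(i) Suppose that $\pi_i\ge c/V$ for all $i$ and $\frac1V\sum_i(V\pi_i)^q\le C$, for constants $c,C>0$ and $q>3$. The prediction is exact if and only if, for every $\varepsilon>0$, only $o(V)$ tokens have $m_i\rho_A<1-\varepsilon$.*

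*(ii) Suppose that $\pi_i\propto i^{-s}$ with $s$ fixed. If $0\le s<1/3$, the prediction is exact if and only if $\liminf n\pi_V\rho_A\ge1$. If $s>1/3$, it is exact if and only if $n\pi_1^2\to\infty$.*

We prove this in section D.1, together with the following special cases.

| Teacher | The prediction is exact if and only if |
|---|---|
| Spiked chain, uniform $\pi$ | $\liminf n^2/V^3\ge1/(1+\beta^2)$ |
| $P_{ij}=\pi_j$, Zipf with $0\le s<1/3$ | $\liminf n^2/V^3\ge(1-3s)/(1-s)^4$ |
| Any $P$ obeying (1), Zipf with $1/3<s<1$ | $n\gg V^{2-2s}$ |
| Any $P$ obeying (1), Zipf with $s=1$ | $n\gg\log^2V$ |
| Any $P$ obeying (1), Zipf with $s>1$ | $n\to\infty$ |

The exponent of the threshold thus jumps from $3/2$ to $4/3$ at $s=1/3$. Beyond this point the survival rate also scales differently: the law $h(\lambda)\sim\lambda$ gives way to a fractional power.

**Proposition 3.3** (Power law)**.** *Let $P_{ij}=\pi_j\propto j^{-s}$ with $1/3<s<1$, and put $\gamma=(1-s)/(2s)$. If $V^{2-2s}\ll n\ll V^2$, then*
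$$\frac{\rho(\hat K)}{\lambda^{\gamma}}\xrightarrow{\ \mathbb P\ }\frac{(1-s)^{1/s}\,\Gamma(1-\gamma)\,\Gamma(1+2\gamma)}{s\,\gamma(1+\gamma)\,\Gamma(1+\gamma)^2}.$$

The computation is in section D.2.

## 4 CONCLUDING PERSPECTIVES

The Poisson prediction describes the trained chains as soon as the shared transitions form many cycles, none of which dominates. Some cases remain open. The two parts of theorem 3.1 do not match for every $\pi$, and we have not located the threshold at $s=1/3$. Assumption (1) also excludes forbidden transitions. It would be interesting to relax it, since a chain with longer memory, viewed as a chain on contexts, has many of them.

## REFERENCES

Anonymous. Memorisation, convergence and generalisation in generative models for text. Submitted to ICLR 2027, 2026.

A. Basak and O. Zeitouni. Outliers of random perturbations of Toeplitz matrices with finite symbols. *Probab. Theory Related Fields*, 178, 2020.

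P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.*, 32, 1961.

C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 182, 2022.

C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 23, 2023.

S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. *arXiv:2106.00593*, 2021.

S. Coste and L. Stephan. A simpler spectral approach for clustering in directed networks. *arXiv:2102.03188*, 2021.

G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 42, 1981.

D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*, 29, 1981.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

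W. Hachem and M. Louvaris. On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile. *arXiv:2501.03657*, 2025.

Y. Han. Finite rank perturbation of non-Hermitian random matrices: heavy tail and sparse regimes. *arXiv:2407.21543*, 2024.

R. S. Hazra and G. Passuello. Spectrum of directed inhomogeneous random graphs. *arXiv:2607.08696*, 2026.

J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22, 1976.

J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.*, 12, 1961.

H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35, 1964.

## A FROM TRAJECTORIES TO INDEPENDENT ROWS

### A.1 Setup

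Constants $c,C>0$, and those implicit in $\asymp$, do not depend on $n$ or on the tokens. We write "w.h.p." for "with probability tending to one", and $\wedge,\vee$ for minimum and maximum. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\circ2$ denotes the entrywise square. Inequalities between matrices are entrywise. We use freely that $\rho$ is monotone on non-negative matrices.

A *cycle* $\chi$ is a simple directed cycle, possibly a loop. Its length is $|\chi|$, and $T(\chi)$ is the product of the entries of $T$ along it. For $T\ge0$,
$$\sum_\chi T(\chi)\le\sum_{k\ge1}\frac{\operatorname{tr}T^k}{k},\qquad\text{and}\qquad\operatorname{tr}T^k\le(b^\top a)^k\ \text{ if }T\le ab^\top.\tag{A.1}$$
We need two standard criteria.

**Lemma A.1.** *A matrix $T\ge0$ has $\rho(T)<1$ in each of the following cases:*

*(i) $\sum_\chi T(\chi)<1$;*

*(ii) for a partition $\mathcal F\cup\mathcal T$ of the indices, $\rho(T_{\mathcal{FF}})<1$ and $\rho(\Xi)<1$, where $\Xi=T_{\mathcal{TT}}+T_{\mathcal{TF}}(I-T_{\mathcal{FF}})^{-1}T_{\mathcal{FT}}$.*

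*Proof.* Since $\rho(T)$ is an eigenvalue, it suffices to show that $\det(I-tT)\ne0$ for $t\in[0,1]$. In (i), let $D_U=\det(I-tT_{UU})$. For $i\in U$,
$$D_U=D_{U\setminus i}-\sum_{\chi\subset U,\ \chi\ni i}t^{|\chi|}T(\chi)D_{U\setminus\chi}.$$
Induction gives $1-\sum_{\chi\subset U}T(\chi)\le D_U\le1$. In (ii), $\det(I-tT)=\det(I-tT_{\mathcal{FF}})\det(I-\Xi_t)$ for a matrix $0\le\Xi_t\le\Xi$. □

**Minima of Poisson variables** Let $M_y$ be the minimum of two independent $\mathrm{Pois}(y)$ variables. Its mean is $\mu(y)=yh(y)$ (Anonymous, 2026, eq. (D.12)), and we call its variance $v(y)$. The derivative of $\mu$ is the probability that the two variables differ:
$$\mu'(y)=\frac1\pi\int_0^\pi\big(1-e^{-4y\sin^2(\phi/2)}\big)\,d\phi.\tag{A.2}$$
This function is increasing and concave, and at most $2y$. Hence $h$ is increasing, $\mu(y)\le y^2$, and $\mu(y)\le\mu(ay)\le a^2\mu(y)$ for $a\ge1$.

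Fix $p\ge2$. As $y\to0$, the quantities $\mu(y)$, $\mathbb P(M_y\ge1)$ and $\mathbb E|M_y-\mu(y)|^p$ are all asymptotic to $y^2$. As $y\to\infty$, the central limit theorem with convergence of moments gives $\mu(y)\sim y$ and $\mathbb E|M_y-\mu(y)|^p\asymp y^{p/2}$. Therefore
$$\mu(y)\asymp v(y)\asymp y\wedge y^2,\qquad\mathbb E|M_y-\mu(y)|^p\le C_p(1\vee y)^{p/2-1}v(y).\tag{A.3}$$
Put $x_i=\sqrt n\,\pi_i$ and $R=\sqrt n\,\rho_A$. Then $A_{ij}\asymp\pi_j(1\wedge x_ix_j)$. Since $(1\wedge x_i)(1\wedge x_j)\le1\wedge x_ix_j\le x_ix_j$, comparison with rank-one matrices gives
$$c\sum_ix_i(1\wedge x_i)^2\le R\le C\sum_ix_i^3.\tag{A.4}$$

### A.2 The coupling

Let $\bar m_i=m_i\vee\Lambda$ and $\zeta=C_0\sqrt{\log n/\min_i\bar m_i}$, with $C_0$ a large constant. Note that $\zeta\to0$.

**Lemma A.2.** *One can couple $\hat K$ with matrices $K^\pm\ge0$, each with independent rows, so that $K^-/(1+\zeta)\le\hat K\le K^+/(1-\zeta)$ w.h.p., and:*

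*(i) if $m_i\ge\Lambda$, then $K^\pm_{ij}=M^\pm_{ij}/m_i$, where the $M^\pm_{ij}$ are independent over $j$ and distributed as $M_{(1\pm2\zeta)m_iP_{ij}}$;*

*(ii) if $m_i<\Lambda$, then $K^+_{ij}\le1$ and $\mathbb P(K^+_{ij}>0)\le C\Lambda^2\pi_j^2$;*

*(iii) $\mathbb EK^+_{ij}\le C\bar m_i\pi_j^2$ for all $i,j$.*

*Proof.* We first control the number $N_U$ of departures from a set $U$ along a trajectory $(y_t)$. Let $f=\mathbf 1_U-\pi(U)$. By eq. (1), $\|Pf\|_\infty\le B\pi(U)$, and $P$ contracts the supremum norm of $\pi$-centred functions by a factor $1-1/B$. Thus $u=\sum_{k\ge0}P^kf=\mathbf 1_U+O(\pi(U))$ solves $u-Pu=f$, and
$$N_U-n\pi(U)=u(y_0)-u(y_n)+\sum_{t=1}^n\big[u(y_t)-Pu(y_{t-1})\big].$$
The summands are bounded martingale differences with conditional variance at most $C\pi(U)$. Bernstein's inequality for martingales (Freedman, 1975) gives, for $t\ge C$,
$$\mathbb P\big(|N_U-n\pi(U)|\ge t\big)\le2e^{-ct^2/(n\pi(U)+t)}.$$
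At most $n$ tokens have $m_i\ge\Lambda$. The others can be split into at most $n+1$ sets with $n\pi(U)\le2\Lambda$. By a union bound, w.h.p. $|N_i-m_i|\le\zeta m_i$ for all tokens of the first kind, and $N_i\le3\Lambda$ for all of the second.

Now build each trajectory from stacks, as in Billingsley (1961). Every token $i$ carries an i.i.d. sequence of law $P_{i\cdot}$, whose $k$-th entry is the destination of the $k$-th departure from $i$. Row $i$ of $\hat P^{(b)}$ is the empirical law of the first $N_i$ entries.

If $m_i\ge\Lambda$, attach to the entries the arrival times of an independent unit-rate Poisson process. The numbers of entries equal to $j$ that arrive by time $(1\pm2\zeta)m_i$ are independent Poisson variables. Let $M^\pm_{ij}$ be their minimum over the two trajectories. By Poisson tail bounds, w.h.p. every such stack has at most $(1-\zeta)m_i$ arrivals by the earlier time and at least $(1+\zeta)m_i$ by the later time. This gives the comparison, (i) and (iii) for these rows.

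If $m_i<\Lambda$, let $Y^{(b)}_{ij}$ be the largest frequency of $j$ among the first $k$ entries, over $1\le k\le3\Lambda$. Set $K^-_{ij}=0$ and $K^+_{ij}=Y^{(1)}_{ij}\wedge Y^{(2)}_{ij}$. Running averages form a reverse martingale, so Doob's inequality and a union bound give $\mathbb P(Y^{(b)}_{ij}\ge t)\le P_{ij}(3\Lambda\wedge t^{-1})$ for $t>0$. This proves (ii), and
$$\mathbb EK^+_{ij}\le P_{ij}^2\int_0^\infty(3\Lambda\wedge t^{-1})^2\,dt=6\Lambda P_{ij}^2.\qquad\square$$

## B SPECTRAL CONCENTRATION FOR INDEPENDENT ENTRIES

### B.1 Statement

**Proposition B.1.** *Let $R\to\infty$, and let $(x_i)$ be a finite family with $x_i\ge1/(2R)$. Let $X_{ij}=w_{ij}M_{ij}$, where the $M_{ij}$ are independent and distributed as $M_{y_{ij}}$, and the deterministic parameters satisfy*
$$y_{ij}\asymp x_ix_j,\qquad w_{ij}\asymp\frac1{R\sqrt{x_ix_j}}.$$
*Suppose that $\bar X=\mathbb EX$ has $\rho(\bar X)=1$. If $\kappa\in[0,1]$ is fixed and $\limsup\max_{i,j}w_{ij}<1+\kappa$, then $\rho(X+\kappa\bar X^2)\to1+\kappa$ in probability.*

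The term $\kappa\bar X^2$ will absorb the rare tokens in section C. In the next three lemmas, $Z$ is an $N\times N$ real matrix with independent centred entries, and
$$\Sigma_{ij}=\mathbb EZ_{ij}^2,\qquad q(z)=\det(I-zZ),\qquad\Omega=\sum_{k\ge1}\tau^k\Sigma^k,$$
where $\tau>1$ is a constant.

### B.2 A second-moment bound

**Lemma B.2.** *Suppose that the entries of $\Omega$ are at most $\eta$, and let $b=e\tau/(\tau-1)$. For $|z|\le1$ and every deterministic complex matrix $E$ with $b\eta\|E\|_F^2<1$,*
$$\mathbb E\big|\det\big(I-zZ(I+E)\big)\big|^2\le\frac{e^{\operatorname{tr}\Omega}}{1-b\eta\|E\|_F^2}.$$

*Proof.* Every complex $k\times k$ matrix $D$ satisfies
$$|\det D|^2\le e^k\operatorname{per}|D|^{\circ2}.\tag{B.1}$$
Indeed, by continuity we may assume that no entry vanishes. Both sides change by the same factor when a row or column is rescaled, so by Sinkhorn (1964) we may assume that $|D|^{\circ2}$ is doubly stochastic. Then $|\det D|\le1$ by Hadamard's inequality, and the permanent is at least $k!/k^k\ge e^{-k}$ (Egorychev, 1981; Falikman, 1981).

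For index sets $J,L$ of size $k$, multilinearity gives
$$\det(I+E)_{LJ}=\sum_{U\subset J\cap L}\pm\det E_{L\setminus U,J\setminus U}.$$
Apply Cauchy–Schwarz with the weights $\tau^{-|U|}(1-1/\tau)^{k-|U|}$, whose sum is at most one, and then eq. (B.1). With $Q=b|E|^{\circ2}$, we obtain
$$|\det(I+E)_{LJ}|^2\le\sum_U\tau^{|U|}\operatorname{per}Q_{L\setminus U,J\setminus U}=\operatorname{per}(\tau I+Q)_{LJ}.$$
By Cauchy–Binet, the determinant in the lemma is $\sum_{|J|=|L|}(-z)^{|J|}\det Z_{JL}\det(I+E)_{LJ}$. Products of entries of $Z$ over distinct sets of positions are orthogonal. With $T=\Sigma(\tau I+Q)$, the second moment is therefore at most
$$\sum_{J,L}\operatorname{per}\Sigma_{JL}\operatorname{per}(\tau I+Q)_{LJ}\le\sum_J\operatorname{per}T_{JJ}\le\prod_\chi\big(1+T(\chi)\big)\le\exp\sum_{k\ge1}\frac{\operatorname{tr}T^k}k.\tag{B.2}$$
For small $t$, take $-\log\det$ in
$$I-tT=(I-t\tau\Sigma)\big(I-t(I-t\tau\Sigma)^{-1}\Sigma Q\big).$$
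The result is an identity of power series with non-negative coefficients, so it also holds at $t=1$. The first factor contributes at most $\operatorname{tr}\Omega$. Since $(I-\tau\Sigma)^{-1}\Sigma\le\eta\mathbf{11}^\top$, eq. (A.1) shows that the second contributes at most $-\log(1-\eta\mathbf 1^\top Q\mathbf 1)$. □

### B.3 The bulk of the noise

The next lemma adapts the argument of Bordenave et al. (2022). Write $\sigma_i^2=\sum_j(\Sigma_{ij}^2+\Sigma_{ji}^2)$.

**Lemma B.3.** *Fix $\theta\in(0,1)$. Suppose that $\rho(\Sigma)\le\theta$, that $\Sigma\le aa^\top$ with $a\ge0$ and $\|a\|=O(1)$, and that $\sigma:=\max_i\sigma_i\to0$. Suppose also that for each integer $p\ge2$, eventually $\mathbb E|Z_{ij}|^p\le\theta^{p-2}\Sigma_{ij}$ for all $i,j$. Then, for $\tau<\theta^{-1/2}$,*
$$\operatorname{tr}\Omega=O(1),\qquad\sup_{|z|\le\tau}|q(z)|^{-1}=O_{\mathbb P}(1).\tag{B.3}$$

*Proof.* We have $\operatorname{tr}\Sigma\le\|a\|^2$ and $\operatorname{tr}\Sigma^k\le\theta^{k-2}\|\Sigma\|_F^2$ for $k\ge2$. So $\operatorname{tr}\Sigma^k\le C\theta^k$, which bounds $\operatorname{tr}\Omega$. As in eq. (B.2), $\mathbb E|q(z)|^2\le\exp\sum_k|z|^{2k}\operatorname{tr}\Sigma^k/k$. By Montel's theorem, $q$ is tight as an analytic function on $|z|<\theta^{-1/2}$.

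Fix $k$, and separate the closed walks that wind around a single cycle:
$$\operatorname{tr}Z^k=\sum_{\ell\mid k}\ell\sum_{|\chi|=\ell}Z(\chi)^{k/\ell}+\mathcal E_k.$$
The term $\ell=k$ has second moment at most $k\operatorname{tr}\Sigma^k$. A term with $\ell<k$ has first absolute moment at most $\theta^{k-2\ell}\operatorname{tr}\Sigma^\ell\le C\theta^{k/2}$.

We claim that $\mathbb E\mathcal E_k^2\to0$. A pair of walks contributes only if each edge of their union is used at least twice, and then contributes at most the product of $\Sigma$ over these edges. There are boundedly many shapes. Each component of the union is strongly connected and is not a cycle, so it consists of directed paths joining vertices of total degree at least three.

Summing over the inner labels of such a path gives at most $(\Sigma^\ell)_{ij}\le C_k(a_ia_j\wedge\sigma)$. Bound one of these factors by $C_k(\sigma a_ia_j)^{1/2}$ and the others by $C_ka_ia_j$. Each remaining label $i$ then carries a power of $a_i$ that is at least two. The total is $O(\sqrt\sigma)$, which proves the claim.

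Hence $\limsup\mathbb E|\operatorname{tr}Z^k|\le Ck\theta^{k/2}$, with $C$ independent of $k$. Near zero, $q(z)=\exp(-\sum_kz^k\operatorname{tr}Z^k/k)$, and the traces are fixed polynomials in the Taylor coefficients of $q$. Every subsequential limit in law of $q$ thus equals $\exp(-\sum_kt_kz^k/k)$ near zero, with $\mathbb E|t_k|\le Ck\theta^{k/2}$. This series converges almost surely on $|z|<\theta^{-1/2}$, so the limit has no zero there. The second bound in eq. (B.3) follows by the continuous mapping theorem. □

### B.4 Spectral comparison

**Lemma B.4.** *Let $D$ be a deterministic real matrix with $\|D\|=1$ that has $1$ as an eigenvalue, and let $H=\|D\|_F$. Suppose that eq. (B.3) holds, that the entries of $\Omega$ are at most $\eta>0$, and that $\Delta:=H^3\eta^{1/3}\log(2N)\to0$. Then $\rho(D+Z)=1+O_{\mathbb P}(\Delta)$.*

*Proof.* Take any $\omega\to\infty$ with $\omega\Delta\to0$. It suffices to show that $|\rho(D+Z)-1|\le C\omega\Delta$ w.h.p. Set $\delta=\omega H\eta^{1/3}$, so that $\delta\to0$ and $\eta H^2/\delta^3\to0$.

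**Step 1: comparing determinants.** For $|z|=1-\delta$, let $E(z)=\sum_{k\ge1}z^kD^k$. Then $\|E(z)\|_F\le H/\delta$. The polynomial $\Phi(\xi)=\det(I-zZ(I+\xi E(z)))$ satisfies
$$\Phi(0)=q(z),\qquad\Phi(1)=f(z):=\frac{\det(I-z(D+Z))}{\det(I-zD)}.$$
Define $\xi_0$ by $b\eta\xi_0^2\|E(z)\|_F^2=1/2$, so that $\xi_0\to\infty$ uniformly in $z$. Lemma B.2 gives $\mathbb E|\Phi(\xi)|^2\le C$ on $|\xi|=\xi_0$. By Parseval's identity in $\xi$ and Cauchy–Schwarz,
$$\mathbb E|f(z)-q(z)|^2\le C\xi_0^{-2}\le C\eta\|E(z)\|_F^2.$$
The average of $\|E(z)\|_F^2$ over $|z|=1-\delta$ is $\sum_k(1-\delta)^{2k}\|D^k\|_F^2\le H^2/\delta$. By eq. (B.3), $\psi=f/q-1$ is w.h.p. analytic in the unit disc, and its $L^2$ norm on this circle is $O_{\mathbb P}(\sqrt{\eta H^2/\delta})=o_{\mathbb P}(\delta)$.

**Step 2: the upper bound.** Cauchy's formula gives $\sup_{|z|\le1-2\delta}|\psi|=o_{\mathbb P}(1)$. So w.h.p. $f$ has no zero in this disc, and $\rho(D+Z)\le(1-2\delta)^{-1}$. Moreover, $|\log(1+\psi)|\le2|\psi|$ there, and the $k$-th Taylor coefficient of $\log(1+\psi)$ is $[\operatorname{tr}D^k+\operatorname{tr}Z^k-\operatorname{tr}(D+Z)^k]/k$. Bounding the coefficients by the $L^2$ norm yields
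$$\max_{1\le k\le1/\delta}\big|\operatorname{tr}(D+Z)^k-\operatorname{tr}D^k-\operatorname{tr}Z^k\big|=o_{\mathbb P}(1).\tag{B.4}$$

**Step 3: the lower bound.** We find a large trace of $D$ with the Fejér kernel, as in Turán's power-sum method (Montgomery, 1994, ch. 5). Let $J=\lceil8H^2\rceil$ and $k_0=\lfloor1/(J\delta)\rfloor\ge c\log(2N)/(\omega\Delta)$. Put
$$\varphi(w)=\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\operatorname{Re}w^j.$$
Then $\varphi(1)=J/2$. Positivity of the Fejér kernel and the minimum principle give $\varphi\ge-1/2$ on the unit disc. Also $|\varphi(w)|\le2|w|$ for $|w|\le1/2$. So $\varphi(w)\ge-2|w|$ on the whole disc, and summing over the eigenvalues $\nu$ of $D$ gives
$$\sum_\nu\varphi(\nu^{k_0})\ge J/2-2\sum_\nu|\nu|^2\ge J/2-2H^2\ge J/4.$$
The weights in $\varphi$ sum to $J/2$, so $\operatorname{tr}D^k\ge1/2$ for some $k\in[k_0,1/\delta]$. By eq. (B.3), w.h.p. $|\operatorname{tr}Z^k|\le N\tau^{-k_0}\to0$. Equation (B.4) now gives $N\rho(D+Z)^k\ge1/4$ w.h.p., whence $\rho(D+Z)\ge(4N)^{-1/k_0}\ge1-C\omega\Delta$. □

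### B.5 Proof of proposition B.1

Let $Z=(X-\bar X)/(1+\kappa)$. Fix $\theta<1$ larger than $\limsup\max w_{ij}/(1+\kappa)$, and let $\tau=\theta^{-1/3}$. By eq. (A.3),
$$\bar X_{ij}\asymp\frac{\sqrt{x_ix_j}\,(1\wedge x_ix_j)}R,\qquad\Sigma_{ij}\asymp\frac{1\wedge x_ix_j}{R^2}.\tag{B.5}$$
As in eq. (A.4), $\rho(\bar X)=1$ implies $\sum_ix_i(1\wedge x_i)^2\le CR$. Together with $x_i\ge1/(2R)$, this gives
$$\max_ix_i\le CR,\qquad N\le CR^4,\qquad\sum_ix_i^2\le CR^2.$$
Since $\bar X^\top\le C\bar X$, we also have $\|\bar X\|\le\rho(\bar X+\bar X^\top)\le C$.

**Step 1: the noise.** If $x_ix_j\le1/R$, the small-$y$ asymptotics of section A.1 apply to $M_{ij}$. Otherwise $w_{ij}^2(1\vee y_{ij})\le C/R$, and eq. (A.3) applies. In both cases, for fixed $p$ and large $R$,
$$\Sigma_{ij}\le\theta\bar X_{ij},\qquad\mathbb E|Z_{ij}|^p\le\theta^{p-2}\Sigma_{ij}.$$
In particular $\rho(\Sigma)\le\theta$. Next, eq. (B.5) gives $\Sigma_{ij}\le Cx_ix_j/R^2$, so we can take $a=Cx/R$. It also gives $\Sigma_{ij}^2+\Sigma_{ji}^2\le C\bar X_{ij}^2/(Rx_i)$. Hence
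$$\sigma_i\le C\min\{x_i/R,\ (Rx_i)^{-1/2}\}\le CR^{-2/3}.\tag{B.6}$$
Lemma B.3 therefore yields eq. (B.3).

Carleman's inequality states that, for real $T$,
$$\|(I-T)^{-1}\|\,|\det(I-T)|\le\exp\big(\tfrac12+\tfrac12\|T\|_F^2-\operatorname{tr}T\big).$$
(Apply $y\le e^{y-1}$ to all squared singular values of $I-T$ but the smallest.) As $\det(I-\tau\Sigma)\ge e^{-\operatorname{tr}\Omega}$, we get $\|(I-\tau\Sigma)^{-1}\|\le C$. The identity $\Omega=\tau\Sigma+\tau^2\Sigma(I-\tau\Sigma)^{-1}\Sigma$ then gives
$$\Omega_{ij}\le C(\Sigma_{ij}+\sigma_i\sigma_j).\tag{B.7}$$

**Step 2: a change of basis.** Let $l,r>0$ be left and right Perron vectors of $\bar X$, and $g_i=l_i/r_i$. Conjugate $X$ by $\operatorname{Diag}(\sqrt g)$. This preserves spectra and eq. (B.3), and multiplies $\Omega_{ij}$ by $g_i/g_j$. The new mean $\tilde X$ and its transpose both fix the positive vector $(\sqrt{l_ir_i})$, so $\|\tilde X\|=1$.

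Let $x_j\le x_i$. Comparing rows $i$ and $j$ in $r=\bar Xr$ by means of eq. (B.5), and using $r_j\ge\bar X_{ji}r_i$, we find
$$c\max\{(x_j/x_i)^{3/2},\ \bar X_{ij}\}\le r_j/r_i\le C(x_j/x_i)^{1/2}.$$
The same bounds hold for $l$. Consequently,
$$(g_i/g_j)^{\pm1}\le C\min\Big\{\frac{x_i}{x_j},\ \frac R{x_i(1\wedge x_ix_j)}\Big\}.\tag{B.8}$$
After multiplication by this factor, $\Sigma_{ij}$ and $\Sigma_{ji}$ are at most $C\min\{x_i^2/R^2,1/(Rx_i)\}\le CR^{-4/3}$. By eq. (B.6), $\sigma_i\sigma_j$ becomes at most $C\sigma_ix_i/R\le CR^{-2/3}$. So by eq. (B.7) we can take $\eta=CR^{-2/3}$ in the new basis.

**Step 3: conclusion.** Split the indices into $O(\log R)$ classes on which $x_i$ varies by a factor of at most two. By eqs. (B.5) and (B.8), the entries within each block of $\tilde X$ are comparable. The Frobenius norm of a block is thus at most $C$ times its operator norm, and $\|\tilde X\|_F\le C\log R$. Lemma B.4 applies to $D=(\tilde X+\kappa\tilde X^2)/(1+\kappa)$ with $\Delta=O(R^{-2/9}\log^4R)$. □

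## C PROOF OF THEOREM 3.1

### C.1 Rare tokens and the upper bound

Assume the hypotheses of (i). Choose $\varepsilon_n\to0$ so slowly that eq. (3) holds with $\varepsilon=\varepsilon_n$. Let
$$\mathcal F=\{i:\ m_i\ge\Lambda,\ m_i\rho_A\ge1-\varepsilon_n\},\qquad\mathcal T=[V]\setminus\mathcal F.$$
Put $b_j=\pi_j\wedge(n\pi_{\max})^{-1}$ and $W_0=W/n^2=\sum_jm_jb_j^2$. Equation (3) implies
$$\sum_{i\in\mathcal T}\bar m_i\pi_i^2=o(W_0),\qquad\text{and hence}\qquad\sum_{j\in\mathcal F}m_jb_j^2\sim W_0.\tag{C.1}$$
Since $1\wedge m_i\pi_j\ge m_ib_j$, we have $A_{ij}\ge cm_i\pi_jb_j$ and $A_{jk}\ge cn\pi_k^2b_j$. It follows that
$$\rho_A\ge cW_0,\qquad A_{\mathcal{FF}}^2\ge cW_0\,m(\pi^{\circ2})^\top,\tag{C.2}$$
where the vectors are restricted to $\mathcal F$. The second bound says that two steps within $\mathcal F$ dominate, on average, any detour through $\mathcal T$.

We use it as follows. Fix $\kappa>0$. If $T\ge0$ is indexed by $\mathcal F$ and $0<z\le1/\rho_A$, then
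$$\rho\big(T+\kappa A_{\mathcal{FF}}^2/\rho_A\big)<1/z\quad\Longrightarrow\quad z+z^2\big\langle\pi^{\circ2},(I-zT)^{-1}m\big\rangle\le C_\kappa/W_0.\tag{C.3}$$
Indeed, by eq. (C.2), both $T$ and $T'=T+c\kappa W_0\rho_A^{-1}m(\pi^{\circ2})^\top$ have spectral radius below $1/z$. So
$$1-c\kappa W_0\rho_A^{-1}z\big\langle\pi^{\circ2},(I-zT)^{-1}m\big\rangle=\frac{\det(I-zT')}{\det(I-zT)}>0,$$
and eq. (C.3) follows from $z\le1/\rho_A\le C/W_0$.

**The mean.** We claim that $\rho(A_{\mathcal{FF}})\sim\rho_A$. Otherwise $\rho(A_{\mathcal{FF}})\le(1-2\kappa)\rho_A$ along a subsequence, for some $\kappa>0$. Then eq. (C.3) applies with $T=A_{\mathcal{FF}}$ and $z=1/\rho_A$. Since $A_{ij}\le Cm_i\pi_j^2$, the matrix $\Xi$ that lemma A.1(ii) associates with $zA$ satisfies $\Xi_{ij}\le C_\kappa m_i\pi_j^2/W_0$. By eq. (C.1), $\rho(\Xi)\to0$. Hence $\rho(zA)<1$, a contradiction.

On $\mathcal F$ we have $\mathbb EK^\pm_{ij}=(1+O(\zeta))A_{ij}$, so $\rho^\pm:=\rho(\mathbb EK^\pm_{\mathcal{FF}})\sim\rho_A$. The matrix $K^\pm_{\mathcal{FF}}/\rho^\pm$ is diagonally similar to
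$$X^\pm_{ij}=w_{ij}M^\pm_{ij},\qquad w_{ij}=\frac1{\rho^\pm\sqrt{m_im_j}}\le1+o(1).\tag{C.4}$$
Because $Rx_i=m_i\rho_A$, this matrix has the form required in proposition B.1.

**The upper bound.** Fix $\kappa\in(0,1/2)$ and let $1/z=(1+3\kappa)\rho_A$. Proposition B.1, with $2\kappa$ in place of $\kappa$, shows that the hypothesis of eq. (C.3) holds w.h.p. for $T=K^+_{\mathcal{FF}}$. Condition on such a $K^+_{\mathcal{FF}}$, and let $\Xi$ be associated with $zK^+$.

The entry $\Xi_{ij}$ now depends only on row $i$ of $K^+$ and on the column segment $K^+_{\mathcal Fj}$. For $i,j\in\mathcal T$, all these rows and segments are independent. Lemma A.2(iii) and eq. (C.3) give $\mathbb E\Xi_{ij}\le C_\kappa\bar m_i\pi_j^2/W_0$. A cycle uses each row and each segment at most once, so its expected weight factorises. By eqs. (A.1) and (C.1), $\mathbb E\sum_\chi\Xi(\chi)\to0$.

The two parts of lemma A.1 now give $\rho(K^+)<(1+3\kappa)\rho_A$ w.h.p. Since $\kappa$ is arbitrary, $\rho(\hat K)\le(1+o_{\mathbb P}(1))\rho_A$.

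### C.2 The lower bound

Write $X=X^-$ and fix $\alpha\in(1/2,1)$. It suffices to prove that $\rho(X)\ge\alpha^2$ w.h.p. The weights in eq. (C.4) may tend to one, so we first shrink the largest of them. Let $U=\{i\in\mathcal F:m_i\rho^-\le\alpha^{-2}\}$, and obtain $X'\le X$ by multiplying the entries in $U\times U$ by $\alpha$. All weights of $X'$ are at most $\alpha+o(1)$. Passing to a subsequence, we may assume that $\rho(\mathbb EX')\to\alpha'\in[\alpha,1]$.

**Case 1: $\alpha'>\alpha$.** Proposition B.1 with $\kappa=0$ applies to $X'/\rho(\mathbb EX')$, and gives $\rho(X)\ge\alpha$ w.h.p.

**Case 2: $\alpha'=\alpha$.** We show that $U$ contains a cycle. Let $l,r$ be the Perron vectors of $\bar X$, with $l^\top r=1$. Let $\bar X(t)$ be $\bar X$ with the entries outside $U\times U$ multiplied by $e^t$. The function $\log\rho(\bar X(t))$ is convex (Kingman, 1961). It vanishes at $0$, where its derivative is
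$$\omega=\sum_{(i,j)\notin U\times U}l_i\bar X_{ij}r_j.$$
Its value at $t=\log(1/\alpha)$ tends to zero, so $\omega\to0$.

On $U$ we have $x_i\asymp1/R$. By eq. (B.5), the entries of $\bar X_{UU}$ are of order $R^{-4}$. The entries of its left Perron vector $l'$ are therefore mutually comparable, and so are those of $l$ on $U$. Multiplying $r=\bar Xr$ by $l'$ on $U$ gives
$$1-\rho(\bar X_{UU})=\frac{\sum_{i\in U,\,j\notin U}l'_i\bar X_{ij}r_j}{\sum_{i\in U}l'_ir_i}\le\frac{C\omega}{1-\omega}\to0.$$
In particular $|U|\asymp R^4$. The edge probabilities $\Pi_{ij}=\mathbb P(M^-_{ij}\ge1)\sim\bar X_{ij}/w_{ij}$ on $U$ thus satisfy $\Pi_{ij}\asymp1/|U|$ and $\rho(\Pi)\ge1-o(1)$. The entries of $\Pi^k$ are mutually comparable, uniformly in $k$, so $\operatorname{tr}\Pi^k\ge c\rho(\Pi)^k$.

Fix $L\ge2$. The number of cycles of length at most $L$ in the support of $X_{UU}$ has mean
$$\sum_{k\le L}\operatorname{tr}\Pi^k/k-O_L(1/|U|)\ge c\log L$$
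for large $n$. Its variance is at most its mean plus $O_L(1/|U|)$, because two distinct cycles that share an edge span more edges than vertices. By Chebyshev's inequality, and letting $L\to\infty$, there is w.h.p. a cycle in $U$. All its entries are at least $\alpha^2$, so $\rho(X)\ge\alpha^2$. This completes the proof of (i).

### C.3 Necessity

Assume that the prediction is exact. Each contradiction below is obtained along a subsequence.

**Too few cycles.** We use fractional moments, as for multiplicative cascades (Kahane & Peyrière, 1976). Let $p\in[0,1]$, with $0^0=0$. By lemma A.2, $\mathbb E(K^+_{ij})^p$ is at most $Cm_i^{2-p}\pi_j^2$ if $m_i\ge\Lambda$, and at most $C\Lambda^2\pi_j^2$ otherwise. For $T=2K^+/\rho_A$, independence of the rows and eq. (A.1) give
$$\mathbb E\sum_\chi T(\chi)^p\le\sum_{k\ge1}\Big[\frac C{\rho_A^p}\Big(\frac1{n^2}\sum_im_i^{4-p}+\frac{\Lambda^3}n\Big)\Big]^k.\tag{C.5}$$
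If the bracket tends to zero, then w.h.p. $\sum_\chi T(\chi)^p<1$, hence $\sum_\chi T(\chi)<1$ and $\rho(K^+)<\rho_A/2$. This is impossible. The second condition in eq. (4) follows for $p=0$. It follows for all $p$ once we know that $R\to\infty$, since then $\rho_A^p\ge n^{-1/2}$.

**Heavy loops.** Suppose that $R$ is bounded. By eq. (A.4), so are $\max_ix_i$ and $\sum_ix_i^3$. The case $p=0$ gives $\sum_ix_i^4\ge c$, so some token has $x_i\asymp1$. This token has $m_i\ge\Lambda$, $m_iP_{ii}\asymp1$ and $m_i\rho_A=O(1)$. With probability bounded below, $M^-_{ii}\ge4m_i\rho_A$, and so $\rho(\hat K)\ge\hat K_{ii}\ge2\rho_A$. This contradiction shows that $R\to\infty$.

Finally, suppose that the tokens with $m_i\rho_A<1-\varepsilon$ have $\sum x_i^4\ge c$. Those with $m_i<\Lambda$ contribute at most $\Lambda^3/n$. For the others, the events $M^-_{ii}\ge1$ are independent and have probability of order $1\wedge x_i^4$. With probability bounded below one of them occurs, and then $\rho(\hat K)\ge\rho_A/[(1+\zeta)(1-\varepsilon)]$. This contradiction proves the first condition in eq. (4). □

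## D DERIVATION OF THE THRESHOLDS

### D.1 Proof of theorem 3.2

**Light tails.** We may take $q\le4$. We have $A_{ij}\ge c(1\wedge\lambda)/V$, while $\rho_A\le1\wedge C\lambda$ by eq. (A.4). So $\rho_A\asymp1\wedge\lambda$.

Suppose that the condition in (i) holds. At least half of the tokens have $\pi_i\le2/V$, and one of these has $m_i\rho_A\ge1/2$. Hence $d\ge c$, which gives $\min_im_i\ge cn^{1/3}>\Lambda$ and $n\rho_A^2\ge cn^{1/3}$. If the first sum in eq. (3) is non-empty, then also $d\le C$. In that case $n/V\asymp\sqrt V$ and $\pi_{\max}^{-1}\ge cV^{2/3}$, so $W\ge cV(n/V)^3$. The sum runs over $o(V)$ tokens, so it is $o(W)$ by Hölder's inequality. Theorem 3.1(i) applies.

Conversely, suppose that the prediction is exact and that, along a subsequence, at least $cV$ tokens have $m_i\rho_A<1-\varepsilon$. The first condition in eq. (4) forces $d\to0$. For $p=4-q<1$, the ratio in the second condition is then $O(d^{1-p})\to0$, a contradiction.

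Zipf laws with $s<1/3$ satisfy the hypotheses of (i). Since $\pi_i/\pi_V=(V/i)^s$, the criterion becomes $\liminf n\pi_V\rho_A\ge1$.

For the first two rows of the table we only need $\rho_A$ when $d\asymp1$. For the spiked chain, all row sums of $A$ equal $\frac12\sum_\pm(1\pm\beta)h((1\pm\beta)\lambda)\sim(1+\beta^2)\lambda$. For $P_{ij}=\pi_j$, we have $\pi_V\sim(1-s)/V$ and
$$\rho_A\sim n\sum_i\pi_i^3\sim\lambda(1-s)^3/(1-3s).$$
Here the upper bound uses $h(y)\le y$, and the lower bound follows by restricting to $i\ge\varepsilon V$ and letting $\varepsilon\to0$.

**Zipf laws with $s>1/3$.** By eq. (A.4), $c(x_1\wedge x_1^3)\le R\le Cx_1^3$. So $R\to\infty$ if and only if $n\pi_1^2\to\infty$, which proves necessity. Now assume $n\pi_1^2\to\infty$. To check eq. (3), we use
$$W\ge m_1\pi_1^{-2},\qquad\sum_{i:\,m_i<y}m_i^k\le Cy^k(m_1/y)^{1/s}\quad\text{if }ks>1.$$
If $s>1$, then $\pi_1\asymp\rho_A\asymp1$, and the left side of eq. (3) is $O(\Lambda^3n^{1/s})=o(W)$.

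Let $s\le1$. Equation (A.4) gives $\rho_A\ge c\sum_{i:x_i\ge1}\pi_i\gg\pi_1$. The tokens with $i\le i_1:=(n\pi_1^2)^{1/s}$ have $m_i\ge1/\pi_1$. If the first sum in eq. (3) is non-empty, then $V>i_1$, and so $W\ge\lfloor i_1\rfloor\pi_1^{-3}$. That sum is therefore at most $C(\pi_1/\rho_A)^{3-1/s}W=o(W)$.

If the second sum is non-empty, then $m_V<\Lambda$, and so $V\ge\sqrt n$. For $s<1$, the second term is at most $\Lambda^2n\le\Lambda^2\pi_1W=o(W)$, since $\pi_1\asymp V^{s-1}$. For $s=1$, it is at most $C\Lambda^2m_1$, while
$$W\ge m_1\pi_1^{-2}\sum_{i\le V\wedge i_1}1/i,\qquad\pi_1^{-1}\ge c\log n.$$
Either $\pi_1^{-1}\ge\log^2n$ or $i_1\ge\sqrt n$. In both cases $W\ge cm_1\log^3n\gg\Lambda^2m_1$. □

### D.2 Proof of proposition 3.3

By theorem 3.2, it suffices to compute $\rho_A$. Let $i_0=(n\pi_1^2)^{1/(2s)}$, so that $1\ll i_0\ll V$. The matrix $A$ is similar to the symmetric matrix with entries $\pi_1i_0^{-s}f(ij/i_0^2)$, where $f(t)=t^{-s/2}h(t^{-s})$. Put $\mathcal I=\int_0^\infty f(t)t^{-1/2}dt$.

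As in the classical proof of Hilbert's inequality, we test against the vector $(j^{-1/2})$. Since $f(t)t^{-1/2}$ decreases,
$$\sum_jf(ij/i_0^2)\,j^{-1/2}\le i_0\mathcal I\,i^{-1/2},$$
so $\rho_A\le\pi_1i_0^{1-s}\mathcal I$. Now restrict the vector to $i_0/L\le j\le Li_0$. Its Rayleigh quotient, divided by $\pi_1i_0^{1-s}$, converges by Riemann sums to
$$\int_0^\infty f(t)\,t^{-1/2}\Big(1-\frac{|\log t|}{2\log L}\Big)_+dt.$$
Letting $L\to\infty$ gives $\rho_A\sim\pi_1i_0^{1-s}\mathcal I\sim(1-s)^{1/s}\lambda^\gamma\mathcal I$. Finally, substitute $y=t^{-s}$, integrate by parts and use eq. (A.2):
$$\mathcal I=\frac1{s(1+\gamma)}\int_0^\infty\frac{\mu'(y)}{y^{1+\gamma}}\,dy=\frac{\Gamma(1-\gamma)}{s\gamma(1+\gamma)}\cdot\frac1\pi\int_0^\pi\big(2\sin\tfrac\phi2\big)^{2\gamma}d\phi.$$
The last factor equals $\Gamma(1+2\gamma)/\Gamma(1+\gamma)^2$. □

### D.3 Proof of theorem 2.1

(i) By theorem 3.2(i), the prediction is exact if and only if $\liminf(n/V)h(\lambda)\ge1$. When $\lambda\to0$ we have $(n/V)h(\lambda)\sim d$, and when $\lambda\ge c$ both quantities diverge.

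(ii) Here $\mathcal F=[V]$, and the weights in eq. (C.4) stay below a constant smaller than one. Step 1 of section B.5, with $\kappa=0$, gives eq. (B.3). The mean of $X^\pm$ is $\mathbf{11}^\top/V$, so $H=1$. The matrix $\Sigma$ is constant, with entries at most $C(1/n+V^2/n^2)$ by eq. (A.3), and $\Omega\le C\Sigma$. Lemma B.4 gives
$$\rho(X^\pm)=1+O_{\mathbb P}\big([n^{-1/3}+(V/n)^{2/3}]\log n\big).$$
Lemma A.2 and $\rho^\pm=(1+O(\zeta))h(\lambda)$ add an error of order $\zeta\asymp\sqrt{V\log n/n}$, which dominates $(V/n)^{2/3}\log n$.

(iii) If $d_0=0$, eq. (C.5) with $p=0$ shows that w.h.p. there is no cycle, so $\rho(\hat K)=0$. Let $d_0>0$. The support of $M^\pm$ is a directed Erdős–Rényi graph with loops and edge probability $(d_0+o(1))/V$. The expected number of its cycles that contain an entry larger than one is $O(\lambda^2)$. The spectrum depends only on entries that lie on cycles, so w.h.p. $\rho(M^\pm)$ is the spectral radius of this graph.

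For a fixed mean degree $d_0<1$, that spectral radius is $0$ or $1$ w.h.p., and it is $0$ with limiting probability $1-d_0$ (Coste, 2021, Theorem 2.6 and the discussion following it). By monotone coupling, the same holds for mean degree $d_0+o(1)$. Lemma A.2 places $(n/V)\rho(\hat K)$ w.h.p. between $\rho(M^-)/(1+\zeta)$ and $\rho(M^+)/(1-\zeta)$, which have the same Bernoulli limit. □
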